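# The Worst-Case Regret of Learning to Transmit Over an Erasure Channel: Exponent 3/5 with One Query, and the Frontier for $q$ Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many bits can be delivered in order within $T$ uses of a binary erasure channel when the erasure probability $\delta$ is unknown and the empirical erasure rate can be queried only $q$ times. Regret is the expected shortfall from $T(1-\delta)$, in the worst case over $\delta\in[0,1]$. We show that (i) with one query the optimal regret is $(1+o(1))\,T^{3/5}(\frac1{10}\ln T)^{2/5}$, and (ii) for every fixed $q$ it is $\Theta(T^{\alpha_q}(\ln T)^{1-\alpha_q})$, where $\alpha_q=3/(2^{q+1}+1)$. Our strategies use random linear codes. The lower bounds hold for arbitrary codes and for query times adapted to earlier replies, even if each reply reveals the erasure locations.

## I. Introduction

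A transmitter that does not know its channel must learn it while using it. Balasundaram and Jagannathan [1] study this task for the binary erasure channel over a horizon $T$, with a receiver that reports the fraction of erased bits when queried. Under a step-function approximation of the block error, they obtain regret $O(T^{2/3})$ with one query and $O(\sqrt T)$ with $O(\log T)$ queries. They conjecture an $\Omega(\sqrt T)$ lower bound for one query and ask for the frontier between queries and regret.

We find this frontier in the minimax sense, over their full range $\delta\in[0,1]$ and with no approximation of the error. We measure regret against $T(1-\delta)$ and count bits delivered in order. The lower bounds also cover separately decoded blocks.

With one query the exponent is neither $2/3$ nor $1/2$, but $3/5$. Suppose the query comes at time $m$. The estimate of $\delta$ is then off by about $m^{-1/2}$, which costs $T/\sqrt m$ bits. Pilots would cost a further $m$ bits, giving $T^{2/3}$. One can instead send data from the start and repair the erasures later. But if the capacity turns out to be $m/(2T)$, only half of those data can be repaired in time, and the $m^2/(4T)$ symbols received from the other half are wasted. We prove that no code avoids either cost. Balancing them gives $m\approx T^{4/5}$ and regret about $T^{3/5}$.

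For $q=1,2,3,4,\dots$ the optimal exponents are $\frac35,\frac13,\frac3{17},\frac1{11},\dots$. Thus two queries already improve on the $O(\sqrt T)$ bound that [1] obtains with $O(\log T)$ queries. We also prove a $\Theta(T^{3/5})$ law against the oracle of [1], for one-query strategies that send a single message with error at most a fixed $\epsilon<1/4$. In these worst-case senses, the conjectured bound is true but not tight. The hard channels depend on $T$, and we claim no lower bound for a single fixed $\delta$.

**Related Work.** Counting the decoded prefix at a fixed deadline is the variable-to-fixed formulation of [3]. Eswaran et al. [4] use such a formulation for unknown channels with zero-rate feedback and obtain first-order achievability. Incremental redundancy with a few feedback instants is studied in [5]–[7], for a known channel and a fixed message. We borrow systematic transmission followed by random parities from [6], and parities over growing prefixes from streaming codes [8]. Batched bandits [9], [10] have exponents $1/(2-2^{-q})$, which stay above $1/2$. Our last proof follows their idea of locating the first batch that is too long.

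The principle that one erasure code cannot be efficient at two reception levels comes from priority encoding [11]. We need versions that tolerate feedback and a decoded set that depends on the erasures. We obtain them by combining the inequalities of Han and Shearer [12], [13], in the spirit of entropy sampling [14], with the method of conditioning on successful decoding [15], [16].

**Organization of the Paper.** Section II sets up the problem, Section III presents the strategies and lower bounds, and Section IV concludes. The proofs are in the Appendices.

## II. Preliminaries and Problem Formulation

### A. Notation

The capacity is $p=1-\delta$. We write $[n]=\{1,\dots,n\}$, use $(s,t]$ for integer intervals, and write $x_A$ for the restriction of a vector $x$ to $A$. The *pattern* $E\subseteq[T]$ is the set of unerased positions. Under $\mathbb P_p$ it contains each position independently with probability $p$. Entropies, divergences and $\log$ are in base 2.

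### B. Problem Formulation

The transmitter holds a finite string $W$ of at least $T$ independent fair bits.

**Definition 1 ($(q,b)$-strategy).** A strategy consists of:

1. query times $0\le t_1\le\dots\le t_q\le T$, each a function of the earlier replies, where the reply at $t_j$ is the empirical erasure rate so far;
2. channel inputs that are arbitrary functions of $W$ and the replies received;
3. a guess $\hat W$, formed by the receiver at time $T$;
4. a family $\mathcal F\ni\emptyset$ of at most $2^b$ index sets, fixed in advance.

All four may depend on a shared random seed that is independent of $W$ and $E$. The *delivered set* $S$ is a largest member of $\mathcal F$ on which $\hat W$ and $W$ agree, with ties broken in a fixed order. We put $t_0=0$ and $t_{q+1}=T$, and call $(t_{j-1},t_j]$ block $j$.

**Definition 2 (Regret).** With the infimum taken over $(q,b)$-strategies,
$$\mathcal R(\delta)=T(1-\delta)-\mathbb E|S|,\qquad \mathcal R_q^*(T,b)=\inf\ \sup_{\delta\in[0,1]}\mathcal R(\delta).$$

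### C. Choice of $\mathcal F$ and of the Benchmark

In-order delivery corresponds to $\mathcal F=\{[k]:0\le k\le T\}$, so $b=\log(T+1)$. Our strategies use only this family. The strategies of [1] decode $q+1$ messages separately and fit within $b=(q+1)\log(T+1)$. Our lower bounds allow much larger $b$. Some restriction is necessary: otherwise uncoded transmission is credited with $T(1-\delta)$ bits, scattered over positions that the transmitter never learns.

The benchmark $T(1-\delta)$ is the throughput of retransmission with full feedback. The oracle of [1] instead earns $\mathcal N^o(\epsilon)=(1-\epsilon)Tr^*(T,\epsilon)$, where $r^*$ is the best rate without feedback at block error $\epsilon$ [2]. Fano's inequality gives $\mathcal N^o(\epsilon)\le T(1-\delta)+1$, so our upper bounds also hold against that oracle. Lower bounds do not transfer automatically, because the factor $1-\epsilon$ excuses failed blocks. Theorem 3 treats that benchmark for single messages.

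## III. Transmission Strategies and Analyses

### A. Transmit-then-Repair

This strategy has a query time $m$ and a backoff $d$. It sends $W_1,\dots,W_m$ uncoded, obtains the erasure rate $\hat\delta$, and commits to the message $W_{[K]}$, where
$$K=\max\{0,\lfloor T(1-\hat\delta)-d-T^{3/5}\rfloor\}.$$
Each remaining input is an independent, uniformly random parity of this message. If $K<m$, the receiver discards what it received in $(K,m]$.

**Theorem 1.** *Suppose $T^{4/5}\le m\le T^{4/5}\ln T$ and $m^2/(4T)\le d\le T^{3/5}\ln T$. Uniformly in $\delta\in[0,1]$, the message is decoded with error probability at most $e^{-2md^2/T^2}+O(1/T)$.*

The same backoff covers estimation error on good channels and discarded symbols on poor ones. Define
$$\rho=T^{3/5}\left(\tfrac1{10}\ln T\right)^{2/5},\qquad m^*=2\sqrt{\rho T},$$
so that
$$\frac{(m^*)^2}{4T}=\rho,\qquad \frac{2m^*\rho^2}{T^2}=\frac25\ln T.\tag{1}$$
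With $m=\lfloor m^*\rfloor$ and $d=\rho$, the error probability is $O(T^{-2/5})$ and the regret is at most $\rho+O(T^{3/5})$. No code does better, even in the leading constant.

**Theorem 2.** *If $\log(T+1)\le b\le T^{3/5}$, then*
$$\mathcal R_1^*(T,b)=(1+o(1))\,T^{3/5}\left(\tfrac1{10}\ln T\right)^{2/5}.$$

The exponent does not come from charging for block errors. A *single-message strategy* chooses $K\le T$ from its reply and seed, and succeeds if $\hat W_{[K]}=W_{[K]}$. Let $\epsilon_\delta$ be its error probability, and set
$$\mathcal R^o(\delta)=\mathcal N^o(\max\{\epsilon_\delta,1/T\})-\mathbb E[K\mathbf 1_{\rm success}].$$
The floor $1/T$ stops a strategy from forcing the oracle's rate to zero by sending nothing.

**Theorem 3.** *Fix $0<\epsilon<1/4$. Among one-query single-message strategies with $\epsilon_\delta\le\epsilon$ for all $\delta$, the infimum of $\sup_{\delta\in[0,1]}\mathcal R^o(\delta)$ is $\Theta(T^{3/5})$.*

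### B. Optimistic Windowing

With more queries, the input at time $t$ is a uniformly random parity of $W_{[k_t]}$, where we call $k_t$ its *reach*. A short reach risks redundancy, while a reach beyond the final message makes the symbol useless. We use an optimistic reach and query before it can overshoot. A fallback schedule $s_j$ handles channels so poor that almost nothing has yet been received.

Let $\alpha_q=3/(2^{q+1}+1)$ and $\kappa=10^4$, and set
$$\Lambda=4\ln T,\quad r=(T/\Lambda)^{\alpha_q},\quad B=20\kappa\Lambda r,\quad \beta_j=\frac{2^{q+1-j}-1}{3},\quad s_j=\left\lfloor\tfrac12Tr^{-\beta_j}\right\rfloor$$
for $1\le j\le q$. The constants are not optimized. A *scenario* is a pair $(p',e')$, with $p'\in[0,1]$ and $e'\subseteq[T]$, such that
$$\left|\sqrt{|e'\cap I|}-\sqrt{p'|I|}\right|\le\sqrt\Lambda\quad\text{for every interval }I\subseteq[T].\tag{2}$$
Let $\overline N_j(t)$ and $\underline N_j(t)$ be the largest and smallest values of $|e'\cap[t]|$ among scenarios consistent with the first $j$ replies. If there is no such scenario, the strategy gives up. Put $K_j=\lfloor\underline N_j(T)-B\rfloor$. Let $\tau_j$ be the largest $t\le T$ with $\overline N_j(t)\le K_j$, or $0$ if there is none.

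For $0\le j<q$, the next query is at
$$t_{j+1}=\max\{t_j,\ s_{j+1},\ \tau_j\},$$
and the reach on $(t_j,t_{j+1}]$ is $k_t=\overline N_j(t)$. The last block uses reach $K=\max\{K_q,0\}$, and the receiver solves for $W_{[K]}$.

**Theorem 4.** *There are absolute constants $C,T_0$ such that, for all $T\ge T_0$, $q\ge1$ and $\delta\in[0,1]$, Optimistic Windowing with in-order delivery satisfies*
$$\mathcal R(\delta)\le C\,T^{\alpha_q}(\ln T)^{1-\alpha_q}.$$

**Theorem 5.** *There are absolute constants $c>0$ and $T_0$ such that, if $T\ge T_0$, $q\ge1$ and $\log(T+1)\le b\le T^{\alpha_q}$, then*
$$\mathcal R_q^*(T,b)\ge c\,\alpha_q\,T^{\alpha_q}(\ln T)^{1-\alpha_q}.$$

The lower bounds in Theorems 2, 3 and 5 remain valid when each reply reveals the entire pattern so far.

### C. Comparison of Strategies

| Queries | Upper bound in [1], against its oracle | Minimax regret with in-order delivery |
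|---|---|---|
| $1$ | $O(T^{2/3})$ | $(1+o(1))\,T^{3/5}(\frac1{10}\ln T)^{2/5}$ |
| $2$ | $O(T^{2/3})$ | $\Theta(T^{1/3}(\ln T)^{2/3})$ |
| $3$ | $O(T^{2/3})$ | $\Theta(T^{3/17}(\ln T)^{14/17})$ |
| $\lceil\log\ln T\rceil$ | $O(T^{2/3})$ | $O(\ln T)$ |
| $\lceil\log T\rceil$ | $O(\sqrt T)$ | $O(\ln T)$ |

If $q\le(1-\eta)\log\ln T$ for a fixed $\eta>0$, then $T^{\alpha_q}\ge\exp((\ln T)^\eta)$. Hence $(1+o(1))\log\ln T$ queries are necessary and sufficient for polylogarithmic worst-case regret with in-order delivery.

## IV. Conclusions

We determined the order of the minimax regret for every fixed number of queries, and its leading constant for one query. Erasure locations improve neither, so the count feedback proposed in [1] is enough. The exponents arise from a conflict between ordinary channels, which call for a late first query, and nearly useless ones, which call for an early one. We leave open the leading constants for $q\ge2$, and the factor $\alpha_q$ between Theorems 4 and 5 when $q$ grows with $T$.

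## Appendix A: Proof of Theorem 1

Let $T$ be large, $z=T^{0.58}$ and $\hat p=1-\hat\delta$. By Hoeffding's inequality, with probability $1-O(1/T)$ every interval $I$ satisfies $\big||E\cap I|-p|I|\big|\le z$. Assume this, and assume $K>0$, since an empty message is always decoded.

Call a received symbol *usable* unless it lies in $(K,m]$. If at least $K+z$ symbols are usable, the received parities outnumber the missing message bits by $z$. A union bound over nonzero error vectors then bounds the failure probability by $2^{-z}$.

*Case $p\ge T^{-1/10}$.* Here $\hat p\ge p-z/m\ge p/2$, so $K\ge m$ and every received symbol is usable. Except with probability $e^{-2md^2/T^2}$, we have $T\hat p\le Tp+d$. Then $K\le Tp-T^{3/5}\le|E|-z$.

*Case $p<T^{-1/10}$.* Bernstein's inequality gives $|T\hat p-Tp|\le z$ except with probability $2\exp(-T^{0.06}/4)$. If $K<m$, then $p\le2m/T$, and the number of unusable symbols is at most
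$$p(m-K)+z\le p(m-Tp)+\frac{2m}{T}(d+2T^{3/5})+z\le\frac{m^2}{4T}+2z\le d+2z.$$
Whether or not $K<m$, the number of usable symbols is therefore at least $Tp-d-3z\ge K+T^{3/5}-4z\ge K+z$. ∎

## Appendix B: Lemmas for the Lower Bounds

In all the lower bounds, a reply reveals the pattern so far, and $T$ is large. Given the seed and a pattern $e$, the received bits $Y_e$, the delivered set $S(e)$ and the *loss* $\ell(e)=|e|-|S(e)|$ are functions of $W$. The regret is $\mathbb E_p\ell$.

Given $e$, a fixed set $\sigma$ is guessed correctly with probability at most $2^{|e|-|\sigma|}$. A union bound over $\mathcal F$ gives $\mathbb P(\ell\le-b-x)\le2^{-x}$. Hence the negative and positive parts of $\ell$ satisfy
$$\mathbb E_p\ell^-\le2b,\qquad \mathbb E_p\ell^+\le\mathcal R(1-p)+2b.\tag{3}$$

We use two facts about conditioning. Let $\Pi\sim\mu$ be independent of $W$, and let $Q$ be their joint law conditioned on an event $\mathcal G$ of probability at least $2^{-b}$. First, under $Q$, every random index set $\Sigma$ satisfies
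$$H(\Sigma,W_\Sigma\mid\Pi)\ge\mathbb E|\Sigma|-b.\tag{4}$$
Indeed, $Q(\Sigma=\sigma,W_\sigma=w\mid\Pi)\le2^{-|\sigma|}/\mathbb P(\mathcal G\mid\Pi)$, and Jensen's inequality gives $\mathbb E_Q\log(1/\mathbb P(\mathcal G\mid\Pi))\le b$.

Second, if $V$ is a function of $W$ and of $k$ random members of $\mathcal F$, then
$$D(Q_{\Pi|V}\,\|\,\mu\mid Q_V)\le(k+1)b.\tag{5}$$
For $V=W$ the left side is at most $\log(1/\mathbb P(\mathcal G))\le b$. Conditioning on each further set adds at most its entropy, which is at most $b$. Passing to a function cannot increase the divergence, by convexity.

**Lemma 1 (Sampling).** *Let $X\in\{0,1\}^n$, $U$ and $\Pi$ be jointly distributed with $D(P_{\Pi|X,U}\|\mu\mid P_{X,U})\le\beta$. Let $A\subseteq[n]$ be a function of $\Pi$.*

*(a) If, under $\mu$, $A$ contains each index independently with probability $p$, then*
$$H(X_A\mid\Pi,U)\ge pH(X\mid U)-\beta-\sqrt{6pn\beta}.$$

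*(b) If, under $\mu$, $A$ is a uniform $\Delta$-subset, then*
$$H(X_A\mid X_{A^c},\Pi,U)\le2\beta+3\Delta\sqrt{H(X\mid U)/n}.$$

*Proof.* Put $\iota_i=-\log P(X_i\mid X_{[i-1]},U)$, so that $\sum_i\mathbb E\iota_i=H(X\mid U)$. For fixed $x_{J^c}$ and $u$, the product $\prod_{i\in J}P(x_i\mid x_{[i-1]},u)$ is a probability distribution in $x_J$. By Gibbs' inequality, for $J=A$ or $J=A^c$,
$$H(X_J\mid X_{J^c},\Pi,U)\le\mathbb E\sum_{i\in J}\iota_i.\tag{6}$$

(a) The hypothesis implies $H(X\mid\Pi,U)\ge H(X\mid U)-\beta$. Subtracting (6) with $J=A^c$ gives $H(X_A\mid\Pi,U)\ge\mathbb E\sum_{i\in A}\iota_i-\beta$. For $x>0$, the Donsker–Varadhan inequality gives
$$-x\,\mathbb E\sum_{i\in A}\iota_i\le\beta+\sum_i\mathbb E\ln(1-p+pe^{-x\iota_i})\le\beta-xpH(X\mid U)+\tfrac32x^2pn.$$
Here we used $\mathbb E\iota_i^2\le2\max_{0<y\le1}y\log^2y<3$. Dividing by $x$ and optimizing proves (a).

(b) The Donsker–Varadhan, Maclaurin and Jensen inequalities give
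$$\tfrac12\mathbb E\sum_{i\in A}\iota_i\le\beta+\Delta\log\Big(\frac1n\sum_i\mathbb E\,2^{\iota_i/2}\Big).$$
For $y\le1/2$, the binary entropy satisfies $h(y)\ge2y$, so $\sqrt y+\sqrt{1-y}\le1+\sqrt{h(y)/2}$. By concavity, the argument of the logarithm is at most $1+\sqrt{H(X\mid U)/(2n)}$. Now apply (6) with $J=A$. ∎

**Lemma 2 (A late first query).** *Let $1\le m\le T$, $p\in(0,1)$ and $u,s\ge0$. Put $v=p(m-u-s)-10b-\sqrt{12pmb}$. Every strategy satisfies*
$$\mathbb P(t_1\ge m)\le\mathbb P_1(\ell>u)+\mathbb P_p(\ell>v)+\mathbb P_p(|E|>s)+2^{-b}.$$

*Proof.* Fix a seed with $t_1\ge m$. The first $m$ inputs $X$ depend only on $W$. Run the strategy with the same $W$ on the pattern $[T]$ and on $\Pi=E\sim\mathbb P_p$. It suffices to show that
$$\mathcal G=\{\ell([T])\le u,\ \ell(E)\le v,\ |E|\le s\}$$
has probability below $2^{-b}$. Suppose not, and condition on $\mathcal G$.

The pair $(Y_{[T]},S([T]))$ determines the bits delivered in the first run. By (4), $H(Y_{[T]})\ge T-u-2b$, and so $H(X)\ge m-u-2b$.

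Let $S=S(E)$ and $U=(S,W_S)$, which is a function of $(E,Y_E,S)$. We have $H(Y_E,S\mid E)\le\mathbb E|E|+b$, while (4) gives $H(U\mid E)\ge\mathbb E|S|-b$. Therefore
$$\mathbb E|S|\le s+2b,\qquad H(Y_E\mid E,U)\le v+2b.$$
The first bound gives $H(U)\le s+3b$, so $H(X\mid U)\ge m-u-s-5b$. By (5), Lemma 1(a) applies with $A=E\cap[m]$ and $\beta=2b$. It yields
$$v+2b\ge p(m-u-s-5b)-2b-\sqrt{12pmb},$$
which contradicts the definition of $v$. ∎

**Lemma 3 (Two nearby reception levels).** *Let $0<\eta<1$ and $\theta=\eta^2/10^4$. Fix the seed and the pattern up to a query. Suppose the next block $I$ has length $n$ and is followed by $n'$ channel uses.*

*Extend the pattern in two ways. In $I$, let $E'$ contain each position independently with probability $1/2$, and obtain $E$ by deleting each element of $E'$ independently with probability $2\gamma$. After $I$, the two patterns may have any joint law that is independent of $W$ and of their parts in $I$. If $0<\gamma\le\theta$ and $n'+b\le\theta\gamma n$, then*
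$$\mathbb P\big(\ell(E')\le(1-\eta)\gamma n,\ \ \ell(E)\le\theta n\big)\le2/b.$$

*Proof.* Put $v=(1-\eta)\gamma n$ and $u=\theta n$. Let $A\subseteq I$ be the deleted set, $\Delta=|A|$ and $k=|E'\cap I|$. By Chebyshev's inequality, $k\ge n/3$ and $|\Delta-\gamma n|\le\eta\gamma n/2$, except with probability $13/(\eta^2\gamma n)\le1/b$.

Fix such values of $E'$ and $\Delta$, and fix the part $F$ of $E$ after $I$. Then $\Pi=A$ is a uniform $\Delta$-subset of $E'\cap I$. It suffices to show that the event in the lemma now has probability below $2^{-b}$. Suppose not, and condition on it.

The two runs send the same inputs until the end of $I$. Let $Z$ be the bits received before $I$, let $X$ be the $k$ inputs on $E'\cap I$, and let $G$ be the bits received on $F$ under $E$. Write $S=S(E)$, $S'=S(E')$ and $U=(S,S',W_{S\cap S'})$.

*The deleted bits are nearly fresh.* By (4), $H(Y_{E'}\mid A)\ge|E'|-v-2b$. Since $Y_{E'}$ has $|E'|-\Delta$ bits besides $X_A$,
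$$H(X_A\mid Z,X_{A^c},A)\ge\Delta-v-2b.$$
Adding $(G,S,S')$ to the conditioning costs at most $n'+2b$ bits and determines $U$. Hence
$$H(X_A\mid X_{A^c},A,U)\ge\Delta-v-n'-4b.\tag{7}$$

*The commonly delivered data nearly determine $X$.* Given $A$, the tuple $(Y_{E'},G,S,S')$ determines $W_{S\cup S'}$. By (4), $\mathbb E|S\cup S'|\le|E'|+|F|+3b$. Since $|S|\ge|E|-u$, $|S'|\ge|E'|-v$ and $|E|-|F|\ge|E'|-n'-\Delta$, we get
$$\mathbb E|S\cap S'|\ge|E'|-n'-\Delta-u-v-3b.$$
Both $X$ and $U$ are functions of $(Y_{E'},S,S')$, which has entropy at most $|E'|+2b$. Another use of (4) gives
$$H(X\mid U,A)\le n'+\Delta+u+v+6b.$$
By (5), the hypothesis of Lemma 1 holds with $\beta=3b$. Using $v\le\Delta\le2\gamma n$,
$$H(X\mid U)\le n'+2\Delta+u+9b\le14\theta n\le42\theta k.$$

Lemma 1(b) now bounds the left side of (7) by $6b+20\sqrt\theta\,\Delta$. Thus
$$v\ge(1-\eta/5)\Delta-n'-10b\ge\big[(1-\eta/5)(1-\eta/2)-10\theta\big]\gamma n>v,$$
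a contradiction. ∎

We call it the *first-query coupling* when $E'\sim\mathbb P_{1/2}$ and every element of $E'$ after $t_1$ is deleted independently with probability $2\gamma$. The law of $E$ then differs from $\mathbb P_{1/2-\gamma}$ only in the first $t_1$ positions.

## Appendix C: Proof of Theorem 2

The upper bound follows from Theorem 1, equation (1), and $\mathbb EK\ge Tp-d-T^{3/5}-1$.

For the lower bound, let $R$ be the worst-case regret of a strategy. We may assume $R\le2\rho$. Since $b=o(\rho)$, (3) gives $\mathbb E_p\ell^+\le3\rho$ for every $p$. Let $\xi=t_1/m^*$, which depends only on the seed. Fix $y>0$ and $0<\eta<1$.

*A late query.* Apply Lemma 2 with
$$p=p^*:=\frac{m^*}{2T},\quad m=\Big\lceil\frac{(1+y)m^*}2\Big\rceil,\quad u=\frac{m^*}{\ln T},\quad s=\frac{m^*}2+u.$$
By (1), $v=(y-o(1))\rho$. Markov's and Chebyshev's inequalities show that $\mathbb P_1(\ell>u)$ and $\mathbb P_{p^*}(|E|>s)$ tend to zero. Hence
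$$\mathbb P_{p^*}\big(\ell>(1-\eta)^3y\rho\big)\ge\mathbb P(2\xi-1\ge y)-o(1).\tag{8}$$

*An early query.* Use the first-query coupling with $\gamma=(1-\eta)y\rho/T$. Consider seeds with $t_1\le m^*/y^2$, and take the natural log-likelihood ratio of the law of $E$ against $\mathbb P_{1/2-\gamma}$. Its variance is $O(\ln T)$, and by (1) its mean is
$$-\tfrac12t_1\ln(1-4\gamma^2)\le\big((1-\eta)^2+o(1)\big)\tfrac25\ln T.$$
The ratio is therefore at most $T^{2(1-\eta)/5}$ with probability $1-o(1)$. With $\theta$ as in Lemma 3, Markov's inequality gives
$$\mathbb P\big(t_1\le m^*/y^2,\ \ell(E)>\theta T/2\big)\le T^{2(1-\eta)/5}\,\frac{6\rho}{\theta T}+o(1)=o(1).$$
On these seeds, Lemma 3 applies to the last block with $n=(1-o(1))T$ and $n'=0$. It gives
$$\mathbb P_{1/2}\big(\ell>(1-\eta)^3y\rho\big)\ge\mathbb P(\xi^{-1/2}\ge y)-o(1).\tag{9}$$

*Combining the two.* Integrate (8) and (9) over $y\in(0,5)$, using dominated convergence and (3). Averaging with weights $1/5$ and $4/5$ gives
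$$\frac{R+2b}{(1-\eta)^3\rho}+o(1)\ge\mathbb E\Big[\tfrac15\min\{5,(2\xi-1)^+\}+\tfrac45\min\{5,\xi^{-1/2}\}\Big]\ge1.$$
The last inequality holds pointwise. It is clear if either minimum equals $5$, and otherwise it follows from $\xi+2\xi^{-1/2}\ge3$. Letting $\eta\to0$ finishes the proof. ∎

## Appendix D: Proof of Theorem 3

We first show that $Tr^*(T,\epsilon')=Tp+O(\sqrt{T\ln T})$, uniformly in $p$ and in $\epsilon'\in[1/T,1/4]$. A random linear code with $k\le Tp-2\sqrt{T\ln T}$ bits is rank deficient on $E$ with probability below $1/T$, by Hoeffding's inequality. Conversely, a code with $k\ge Tp+\sqrt T+2$ bits succeeds with probability at most $\mathbb P(|E|>k-2)+1/4\le1/2$. It follows that
$$\mathcal R^o(\delta)=\mathbb E[(Tp-K)\mathbf 1_{\rm success}]+O(\sqrt{T\ln T}).\tag{10}$$
Let $m=\lceil T^{4/5}\rceil$.

*Upper bound.* Use Theorem 1 with $d=(1+\ln(1/\epsilon))T^{3/5}$. The error is at most $\epsilon$ for large $T$. Also $\mathbb E(Tp-K)^+\le T/\sqrt m+d+T^{3/5}+1=O(T^{3/5})$.

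*Lower bound.* Let $\mathcal F$ be the family of prefixes. Put $a=1/4-\epsilon$, $p_0=m/(4T)$ and $\gamma=aT^{-2/5}$. Lemma 2, with $u=m/4$ and $s=m/2$, gives
$$\mathbb P(t_1\ge m)\le\mathbb P_1(\ell>m/4)+\mathbb P_{p_0}(\ell>T^{3/5}/17)+o(1).$$
When $t_1<m$, Pinsker's inequality puts the law of $E$ in the first-query coupling within total variation $a+o(1)$ of $\mathbb P_{1/2-\gamma}$. Lemma 3, with $\eta=1/2$, then gives
$$\mathbb P(t_1<m)\le\mathbb P_{1/2}(\ell>\gamma T/4)+\mathbb P_{1/2-\gamma}(\ell>\theta T/2)+a+o(1).$$
Adding these bounds, one of the four channels satisfies
$$\mathbb P_p(\ell>aT^{3/5}/17)\ge(1-a)/4-o(1)\ge\epsilon+a/2.$$
On that channel, this loss and success occur together with probability at least $a/2$. Success implies $|E|-K\ge\ell$, and $\mathbb E\big||E|-Tp\big|\le\sqrt T$. By (3) and (10), $\mathcal R^o\ge a^2T^{3/5}/34-O(\sqrt{T\ln T})$. ∎

## Appendix E: Proof of Theorem 4

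The binary divergence in nats between $x$ and $p$ is at least $(\sqrt x-\sqrt p)^2$. By the Chernoff bound, $(p,E)$ is therefore a scenario with probability at least $1-2T^{-2}$. Assume that it is.

Write $N(t)=|E\cap[t]|$ and $N=N(T)$. If $N<100B$, the loss is below $100B$. So assume $N\ge100B$, in which case (2) gives $0.99N\le pT\le1.01N$. We will use
$$T=\Lambda r^{2\beta_1+1},\quad \beta_{j-1}=2\beta_j+\tfrac13,\quad \tfrac12(3\beta_j+1)=2^{q-j},\quad t_j\ge s_j\ge\tfrac14Tr^{-\beta_j}.$$

*Step 1: prediction error.* Let $(p',e')$ be consistent with the first $j\ge1$ replies. By (2), $|\sqrt{p'}-\sqrt p|\le2\sqrt{\Lambda/t_j}$. So the square roots of the two counts on $(t_j,t]$ differ by at most
$$2\sqrt\Lambda+2\sqrt{\Lambda(t-t_j)/t_j}\le3\sqrt{\Lambda T/t_j}.$$
For $t\ge t_j$, both $\overline N_j(t)$ and $\underline N_j(t)$ are therefore within
$$w_j:=6\sqrt{\Lambda T\,(N-N(t_j))/t_j}+9\Lambda T/t_j\tag{11}$$
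of $N(t)$.

*Step 2: the first informative reply.* Let $J$ be the least $j$ with $ps_j\ge\kappa\Lambda$. It exists because $ps_q\ge pTr^{-1/3}/4\ge\kappa\Lambda$. Every scenario consistent with the first $J-1$ replies satisfies
$$p'\le\bar p:=5\kappa\Lambda r^{2\beta_J+1}/T.\tag{12}$$
For $J=1$ this holds because $\bar p>1$. For $J>1$, Step 1 and the minimality of $J$ give $p'\le102^2\Lambda/s_{J-1}\le\bar p$. In particular $N\le6\kappa\Lambda r^{2\beta_J+1}$, so (11) yields
$$w_J\le(6\sqrt{24\kappa}+36)\Lambda r^{2^{q-J}}\le20\kappa\Lambda r^{2^{q-J}}.$$

*Step 3: each later query halves the exponent.* For $j\ge J$ we have $\Lambda T/t_j\le1.01N/\kappa$. Hence $w_j\le N/15$ and $K_j\ge0.9N$.

Let $J\le j<q$. Either $t_j\ge T/2$, or $\overline N_j(\lceil T/2\rceil)\le0.6N+N/15\le K_j$, in which case $\tau_j\ge T/2$. As $s_{j+1}\le T/2$, we conclude that
$$t_{j+1}=\max\{t_j,\tau_j\}\ge T/2.\tag{13}$$
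Every query time is below $T$, because $\overline N_i(T)>K_i$ for every $i$. Since $t_{j+1}\ge\tau_j$,
$$N(t_{j+1})+1+w_j\ge\overline N_j(t_{j+1}+1)\ge K_j+1>N-w_j-B.$$
Substituting into (11) gives $w_{j+1}\le6\sqrt{2\Lambda(2w_j+B+1)}+18\Lambda$. Because $6\sqrt{160\kappa}+18\le20\kappa$, induction gives $w_j\le20\kappa\Lambda r^{2^{q-j}}$ for $J\le j\le q$. Thus $w_q\le B$, and
$$N-2B-1\le K\le N-B.\tag{14}$$

*Step 4: few symbols overshoot.* Discard the received symbols whose reach exceeds $K$. The $K_j$ are nondecreasing, so a symbol of block $j+1\le q$ sent by time $\tau_j$ is kept. By (13), every discarded symbol lies in some block $j\le J$, at a time no later than $s_j$.

If none lies in block $J$, their number is zero when $J=1$ and at most $N(s_{J-1})\le2\kappa\Lambda$ otherwise. If one does lie in block $J$, then (2) and (12) give
$$0.9N\le K<\overline N_{J-1}(s_J)\le2\bar ps_J+2\Lambda.$$
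Hence $pT\le3\bar ps_J$, and $ps_J\le3\bar ps_J^2/T\le4\kappa\Lambda r$. The number discarded is then at most $N(s_J)\le9\kappa\Lambda r$. In all cases it is at most $B/2$.

*Step 5: decoding.* For $0\le i<K$, at most $i$ received symbols have reach at most $i$. Indeed, the last of them precedes the final block, and its time $t$ satisfies $N(t)\le k_t\le i$. By (14) and Step 4, at least $K-i+B/2$ received symbols have reach in $(i,K]$.

There are $2^{K-i-1}$ error vectors whose first nonzero coordinate is $i+1$. Each is orthogonal to all these parities with probability at most $2^{-(K-i+B/2)}$. Decoding therefore fails with probability at most $T2^{-B/2}\le T^{-2}$.

Altogether, $\mathcal R(\delta)\le100B+3/T=O(\Lambda r)$. ∎

## Appendix F: Proof of Theorem 5

In this appendix, put
$$\lambda=\frac{\alpha_q\ln T}{20},\quad r=(T/\lambda)^{\alpha_q},\quad \beta=\frac{2^q-1}3,\quad m=\lceil\lambda r^{\beta+1}\rceil.$$
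Then $T=\lambda r^{2\beta+1}$ and $\beta\ge1/3$. The hypothesis on $b$ implies that $\lambda\to\infty$, $r\ge e^{19\lambda}$ and $b=o(\lambda r)$. These limits, and all those below, are uniform in $q$.

Since $\lambda r\ge\frac1{20}\alpha_qT^{\alpha_q}(\ln T)^{1-\alpha_q}$, it suffices to show that the worst-case regret $R$ is $\Omega(\lambda r)$. We may assume $R\le\lambda r$, so that $\mathbb E_p\ell^+\le2\lambda r$ for every $p$.

*A late first query.* Apply Lemma 2 with $p_0=m/(4T)$, $u=m/4$ and $s=m/2$. Then $v=(1/16+o(1))\lambda r$. By Markov's and Chebyshev's inequalities,
$$\mathbb P(t_1\ge m)\le\mathbb P_{p_0}(\ell>\lambda r/17)+o(1).\tag{15}$$

*An early first query.* Take $\eta=1/2$ in Lemma 3, with the corresponding $\theta$, and put $d_j=\frac\theta4\lambda r^{2^{q-j}}$. Run the strategy on $E'\sim\mathbb P_{1/2}$. Let $J$ be the least $j\in[q]$ with
$$T-t_{j+1}\le\theta d_j/2.$$
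It exists because $t_{q+1}=T$. The block $I=(t_J,t_{J+1}]$, of length $n$, is identified by the pattern up to its start. We use a separate coupling for each of two events.

*(i) $t_1<m$ and $J=1$.* Here $n\ge T/2$. Use the first-query coupling with $\gamma=2d_1/T=\frac\theta2r^{-(\beta+1)/2}$. Then $\gamma n\ge d_1$ and $\gamma^2m\le\lambda$. For every seed with $t_1<m$, the density of $E$ with respect to $\mathbb P_{1/2-\gamma}$ has second moment $(1-4\gamma^2)^{-t_1}\le e^{5\lambda}$.

*(ii) $t_1<m$ and $J\ge2$.* The minimality of $J$ gives $n\ge\theta(d_{J-1}-d_J)/2\ge\theta d_{J-1}/4$. Put $\gamma=d_J/n$, so that
$$\gamma^2n\le\frac{4d_J^2}{\theta d_{J-1}}=\lambda,\qquad \gamma\le\lambda/d_J=o(1).$$
On this event, obtain $E$ by deleting each element of $E'\cap I$ independently with probability $2\gamma$. Off the event, set $E=E'$. The event, the block and $\gamma$ are all determined before the block starts. So the density of $E$ with respect to $\mathbb P_{1/2}$ has second moment at most $\max(1+4\gamma^2)^n\le e^{4\lambda}$.

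In both cases $\theta n\ge u_0:=\theta^3\lambda r^{5/3}/16$. For either coupling, the Cauchy–Schwarz and Markov inequalities give
$$\mathbb P\big(t_1<m,\ \ell(E)>u_0\big)\le\sqrt{e^{5\lambda}\cdot2\lambda r/u_0}=O\big(e^{5\lambda/2}r^{-1/3}\big)=o(1).$$
Also $\gamma\le\theta$ and $T-t_{J+1}+b\le\theta d_J\le\theta\gamma n$, so Lemma 3 applies given the seed and the pattern before $I$. On each event, apart from probability $o(1)$, it forces $\ell(E')>\gamma n/2\ge d_q/2$. The two events partition $\{t_1<m\}$, and therefore
$$\mathbb P(t_1<m)\le\mathbb P_{1/2}(\ell>\theta\lambda r/8)+o(1).\tag{16}$$

By (15) and (16), on one of the two channels the loss exceeds $\theta\lambda r/8$ with probability at least $1/2-o(1)$. By (3), $R\ge(\theta/16-o(1))\lambda r$. ∎
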